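# On dimension-free convergence rates over the cube: smooth saddle-point problems are exponentially easier than cocoercive variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex optimization problems whose objective is the maximum of a convex-concave function. The variables range over subsets of unit cubes, and the smooth, possibly nonlinear, coupling has a gradient that is $L$-Lipschitz continuous from $\ell_\infty$ to $\ell_1$. We show that a forward-backward type scheme reaches accuracy $\varepsilon$ in the objective function values after $\mathcal O((L/\varepsilon)^{11}\ln(L/\varepsilon))$ gradient evaluations, in every dimension. No polynomial bound survives the passage to monotone operators. For variational inequalities on cubes of large dimension, governed by an operator that is $1/L$-cocoercive in the same norms, every randomized method querying inside the cube needs $\exp(\Omega((L/\varepsilon)^{1/3}))$ evaluations. On $\ell_p$-balls, $2\le p<\infty$, we determine the optimal dimension-free rate for Lipschitz continuous monotone variational inequalities: after $N$ evaluations it is $LN^{-2/p}$, up to a factor $\mathcal O(\ln^3N)$.

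**Key Words.** convex optimization, saddle-point problem, cocoercive operator, gap function, convergence rate, oracle complexity, Grothendieck's inequality

**AMS subject classification.** 47H05, 65K05, 90C25, 90C47, 90C60

## 1 Introduction and preliminaries

Many nonsmooth convex optimization problems, in image processing and elsewhere, are solved in two stages. One first rewrites the problem as a saddle-point problem, and then treats its optimality conditions as a monotone inclusion. The primal-dual algorithms in [4, 5, 24] can all be obtained in this way. For the algorithm of Vũ [24], which was designed for inclusions involving cocoercive operators, Boţ and Csetnek [2] returned to the optimization problem and proved an ergodic rate $\mathcal O(1/N)$ for the objective function values.

In Hilbert spaces the second stage does not affect the order of the rate. The order $1/N$ is attainable for every Lipschitz continuous monotone operator [17], and it cannot be improved even for bilinear couplings [19]. Shugart and Altschuler [23] showed that quadratic min-max problems can be solved faster than the corresponding variational inequalities, the gain being a constant factor.

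The constants in these rates contain the Euclidean diameters of the primal and dual domains. In the experiments of [2] the dual domains are products of intervals or discs, and the deblurring problem has a box constraint, so the diameters grow with the number of pixels. The norm adapted to such sets is the $\ell_\infty$-norm, for which much less is known:

- Smooth minimization has the dimension-free rate $\mathcal O(1/N)$, which is essentially optimal [11].
- The Banach space version of the primal-dual algorithm in [13] requires 2-convex spaces, which excludes $\ell_p$ for $p>2$.
- Area convexity [22, 14] handles bilinear couplings between a box and a simplex.
- The rates for conditional gradient methods for saddle points in [10] need strong convexity assumptions or depend on the dimension.

To our knowledge, it was not known whether a dimension-free polynomial bound holds on the cube, either for general smooth convex-concave functions or for Lipschitz continuous monotone operators.

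We show that the two questions have opposite answers. For convex-concave functions such a bound holds (Theorem 6). For monotone operators, even cocoercive ones, the number of evaluations is exponential in a power of $1/\varepsilon$ (Theorem 9). Thus, on the cube, a polynomial dimension-free rate has to use the optimization structure of the problem. No analysis based only on monotonicity, Lipschitz continuity or cocoercivity can deliver one. The lower bound also shows that mirror-prox is optimal, up to logarithms, for variational inequalities on $\ell_p$-balls with $2\le p<\infty$.

The rest of this section fixes the notation and states the two problems. Section 2 contains the algorithm and its rate. Section 3 contains the lower bound and the comparison of the two classes.

For $p\in[2,\infty]$ let $p'$ be the conjugate exponent and $B_p^d$ the closed unit ball of $\|\cdot\|_p$ in $\mathbb R^d$. We set $1/\infty=0$. Absolute values and powers of vectors are taken coordinatewise. For a vector $w\ge0$ we write $\|x\|_w^2=\sum_iw_ix_i^2$. The set of proper, convex and lower semicontinuous functions on $\mathbb R^d$ is $\Gamma(\mathbb R^d)$, and $g^*$ is the conjugate of $g$. An operator $F:\mathbb R^d\to\mathbb R^d$ is called *$L$-Lipschitz in $\ell_p$*, respectively *$1/L$-cocoercive in $\ell_p$*, if for all $z,z'$

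$$\|F(z)-F(z')\|_{p'}\le L\|z-z'\|_p,\quad\text{respectively}\quad\langle F(z)-F(z'),z-z'\rangle\ge\tfrac1L\|F(z)-F(z')\|_{p'}^2 .$$

The second property implies the first one and monotonicity.

We use two classical tools. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs and $u_1,\dots,u_n\in\mathbb R^k$. *Khintchine's inequalities* [12], together with the subgaussian maximal inequality when $p=\infty$, give

$$\Big(\sum_t|u_t|^2\Big)^{1/2}\le\sqrt2\,\mathbb E\Big|\sum_t\sigma_tu_t\Big|,\qquad\mathbb E\Big\|\sum_t\sigma_tu_t\Big\|_p\le\beta\Big(\sum_t\|u_t\|_p^2\Big)^{1/2}.\tag{1}$$

Here and below, $\beta=\sqrt p$ if $p<\infty$ and $\beta=\sqrt{2\ln(2k)}$ if $p=\infty$. *Grothendieck's inequality* (see [20]; the real Grothendieck constant is smaller than 2) states that every linear map $A:\mathbb R^k\to\mathbb R^d$ satisfies

$$\Big\|\Big(\sum_t|Au_t|^2\Big)^{1/2}\Big\|_1\le2\|A\|_{\infty\to1}\Big\|\Big(\sum_t|u_t|^2\Big)^{1/2}\Big\|_\infty .\tag{2}$$

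### 1.1 Problem formulation

**Problem 1** *Let $2<p\le\infty$, $f\in\Gamma(\mathbb R^d)$ and $g\in\Gamma(\mathbb R^k)$, with $\operatorname{dom}f\subseteq B_p^d$ and $\operatorname{dom}g^*\subseteq B_p^k$. Let $\Phi:\mathbb R^d\times\mathbb R^k\to\mathbb R$ be differentiable, convex in the first variable and concave in the second, with $\nabla\Phi$ being $L$-Lipschitz in $\ell_p$. Put $\varphi(x)=\max_v\{\Phi(x,v)-g^*(v)\}$. The primal and dual problems are*

$$\min_x\ P(x):=f(x)+\varphi(x),\qquad\max_v\ Q(v):=\min_x\{f(x)+\Phi(x,v)\}-g^*(v).$$

As the domains are bounded, all these extrema are attained and $\min P=\max Q$ (see [21, Section 37]).

**Remark 2** For $\Phi(x,v)=h(x)+\langle Ax-r,v\rangle-l^*(v)$, with $h$ smooth and convex and $l$ strongly convex, one obtains $P(x)=f(x)+h(x)+(g\Box l)(Ax-r)$, where $\Box$ denotes infimal convolution. After rescaling, Problem 1 therefore contains the finite-dimensional instances of [2, Problem 1] with bounded $\operatorname{dom}f$ and Lipschitz continuous functions $g_i$. The deblurring problem in [2] is one of them. In Problem 1 the coupling may be nonlinear in both variables.

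**Problem 3** *Let $2\le p\le\infty$ and let $F:\mathbb R^d\to\mathbb R^d$ be monotone and $L$-Lipschitz in $\ell_p$. Find $z\in B_p^d$ with a small value of the gap function*

$$\mathcal G_F(z)=\sup_{z'\in B_p^d}\langle F(z'),z-z'\rangle .$$

The benchmark for Problem 3 is Nemirovski's mirror-prox method [17], run with a uniformly convex kernel. We include the routine adaptation.

**Theorem 4** *In Problem 3 let $p<\infty$. For every $N\ge1$, a point $z\in B_p^d$ with $\mathcal G_F(z)\le5LN^{-2/p}$ can be found with $2N$ evaluations of $F$ in $B_p^d$.*

**Proof.** Let $D$ be the Bregman distance of $\|\cdot\|_p^p$. Clarkson's inequality and convexity give $D(z,u)\ge2\|(z-u)/2\|_p^p$. Put $\eta=N^{2/p-1}/L$ and $u_1=0$. Let $z_t$ minimize $\eta\langle F(u_t),\cdot\rangle+D(\cdot,u_t)$ over $B_p^d$, and let $u_{t+1}$ minimize $\eta\langle F(z_t),\cdot\rangle+D(\cdot,u_t)$ over $B_p^d$. Set $a=\|z_t-u_t\|_p/2$ and $b=\|z_t-u_{t+1}\|_p/2$. The two optimality conditions yield, for $z'\in B_p^d$,

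$$\eta\langle F(z_t),z_t-z'\rangle\le D(z',u_t)-D(z',u_{t+1})+4\eta Lab-2a^p-2b^p.$$

Since $\eta La^2-a^p\le1/N$ for all $a\ge0$, the last three terms add up to at most $4/N$. Summing over $t\le N$, and using monotonicity and $D(z',0)\le1$, we get $\mathcal G_F(\frac1N\sum_tz_t)\le5/(\eta N)$. ∎

**Remark 5** The rate in Theorem 4 degenerates as $p\to\infty$. For $\Phi(x,v)=\langle Ax,v\rangle$ there is a remedy. The factorization form of (2) provides positive probability vectors $w,w'$ with $|\langle Ax,v\rangle|\le2\|A\|_{\infty\to1}\|x\|_w\|v\|_{w'}$. The cubes lie in the unit balls of these Hilbert norms, so [2, Theorem 9 and Remark 10] give a dimension-free rate $\mathcal O(1/N)$.

In the nonlinear case no such choice of weights need exist. The function $\ln\sum_{i=1}^de^{x_i}$, $d\ge2$, has $L\le1$ in $\ell_\infty$, while its smoothness constant for $\|\cdot\|_w$ is at least $d/4$ for every positive probability vector $w$.

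## 2 Convergence rate

The scheme below works near the current point and relearns its metric in every outer iteration. It rests on the following observation: convexity in $x$ and concavity in $v$ together force $\nabla_x\Phi(y,\cdot)$ to be almost affine on the convex hull of the best responses to points near $y$. This suffices for applying (1) and (2).

**Theorem 6** *In Problem 1 let $0<\varepsilon\le L$. Let $n\ge1$ be an integer, let $0<\rho\le\varepsilon/(4L)$, and let $\Lambda$ be one of the numbers*

$$\Lambda_1=4\beta L\sqrt n+3nL\sqrt{6\rho},\qquad\Lambda_2=5L\sqrt n+7n^{3/2}L\sqrt{6\rho},$$

*where $\Lambda_2$ is allowed only for $p=\infty$. Suppose that*

$$12\,n^{1/p-1}\Lambda\le\varepsilon,\tag{3}$$

*and put $\alpha=n^{-1/p}\Lambda^{p'-1}$. Let $x_0$ minimize $f+\langle\nabla_x\Phi(0,0),\cdot\rangle$, and for $j\ge0$ set*

$$\begin{aligned}
&y=(1-\rho)x_j,\quad G=\nabla_x\Phi(y,\cdot),\quad s_1\in\operatorname{argmin}\{f+\langle G(0),\cdot\rangle\}\\
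&\text{for }t=1,\dots,n:\\
&\qquad\text{choose }v_t\text{ with }\ \Phi(y+\rho s_t,v_t)-g^*(v_t)\ge\varphi(y+\rho s_t)-\rho\varepsilon/8\\
&\qquad S_t=\big(\textstyle\sum_{i\le t}|G(v_i)-G(0)|^2\big)^{1/2},\quad w_t=\alpha S_t^{2-p'}\\
&\qquad s_{t+1}\in\operatorname{argmin}_s\big\{f(s)+\langle G(v_t),s\rangle+\tfrac12\|s-s_t\|_{w_t}^2\big\}\\
&x_{j+1}=y+\tfrac\rho n\textstyle\sum_{t=1}^ns_t .
\end{aligned}$$

*The scheme has these properties:*

*(a) $P(x_j)-\min P\le4L(1-\rho)^j+\varepsilon/2$ for every $j\ge0$.*

*(b) Each $v_t$ can be computed with $\lceil64L/(\rho\varepsilon)\rceil$ evaluations of $\nabla\Phi$.*

*(c) Write $\kappa=8L/\varepsilon$. For suitable parameters, a point $\hat x$ with $P(\hat x)-\min P\le\varepsilon$ is obtained after*

$$\begin{cases}C\min\{\kappa^{11},\ \kappa^7\ln(2k)\}\,\ln\kappa,&\text{if }p=\infty,\\[2pt] C_p\,\kappa^{7+12/(p-2)}\ln\kappa,&\text{if }2<p<\infty,\end{cases}\tag{4}$$

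*evaluations of $\nabla\Phi$, all in $B_p^d\times B_p^k$. Here $C$ is an absolute constant and $C_p$ depends only on $p$. The same bound holds for the number of subproblems, each of which minimizes $f$ or $g^*$ plus a linear or diagonal quadratic function.*

*(d) With twice the bound (4), in which $k$ is replaced by $\max\{d,k\}$, one obtains a pair with $P(\hat x)-Q(\hat v)\le2\varepsilon$.*

**Proof.** The subproblems have solutions, because $f$ and $g^*$ are lower semicontinuous with bounded domains. All $s_t$ and $x_j$ lie in $\operatorname{dom}f$, and all $v_t$ lie in $\operatorname{dom}g^*$.

(a) Fix $j$ and put $c(v)=\Phi(y,v)-g^*(v)$. Convexity and the descent lemma give

$$0\le\Phi(y+\tau s,v)-\Phi(y,v)-\tau\langle G(v),s\rangle\le\tfrac L2\tau^2\qquad\forall s\in B_p^d,\ v\in\mathbb R^k,\ \tau>0.\tag{5}$$

Since $L\rho/2\le\varepsilon/8$, it follows that for all $s\in B_p^d$, all $v$ and all $t$

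$$\varphi(y+\rho s)\ge c(v)+\rho\langle G(v),s\rangle,\qquad\varphi(y+\rho s_t)\le c(v_t)+\rho\langle G(v_t),s_t\rangle+\rho\varepsilon/4.\tag{6}$$

*Step 1.* We claim that for every probability vector $\lambda\in\mathbb R^n$

$$\Big\|\sum_t\lambda_tG(v_t)-G\Big(\sum_t\lambda_tv_t\Big)\Big\|_{p'}\le\delta:=L\sqrt{6\rho}.\tag{7}$$

Let $\bar v=\sum_t\lambda_tv_t$. Taking $s=s_t$ and $v=\bar v$ in (6), we get

$$c(\bar v)-c(v_t)\le\rho\langle G(v_t)-G(\bar v),s_t\rangle+\rho\varepsilon/4\le3L\rho .$$

We average these inequalities and use the convexity of $g^*$ to obtain

$$\Phi(y,\bar v)-\sum_t\lambda_t\Phi(y,v_t)\le3L\rho .$$

For $s\in B_p^d$ and $\tau>0$, concavity gives $\sum_t\lambda_t\Phi(y+\tau s,v_t)\le\Phi(y+\tau s,\bar v)$. Estimating both sides by (5) yields

$$\tau\Big\langle\sum_t\lambda_tG(v_t)-G(\bar v),s\Big\rangle\le3L\rho+\tfrac L2\tau^2 .$$

The choice $\tau=\sqrt{6\rho}$ and the supremum over $s$ prove (7).

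*Step 2.* We claim that

$$\|S_n\|_{p'}\le\Lambda.\tag{8}$$

Put $u_t=v_t-v_1$, $b_t=G(v_t)-G(v_1)$ and $S'=(\sum_t|b_t|^2)^{1/2}$. Then $\|u_t\|_p\le2$ and $S_n\le S'+\sqrt n\,|G(v_1)-G(0)|$, so

$$\|S_n\|_{p'}\le\|S'\|_{p'}+L\sqrt n.\tag{9}$$

For $\lambda\in[0,1]^n$ define

$$v(\lambda)=v_1+\frac1n\sum_t\lambda_tu_t,\qquad R(\lambda)=G(v(\lambda))-G(v_1)-\frac1n\sum_t\lambda_tb_t .$$

The point $v(\lambda)$ is a convex combination of $v_1,\dots,v_n$, hence $\|R(\lambda)\|_{p'}\le\delta$ by (7).

Consider first $\Lambda=\Lambda_1$. Given signs $\sigma_t$, we subtract the values of $R$ at $\lambda=(1+\sigma)/2$ and at $\lambda=(1-\sigma)/2$. This gives

$$\Big\|\sum_t\sigma_tb_t\Big\|_{p'}\le L\Big\|\sum_t\sigma_tu_t\Big\|_p+2n\delta .$$

By (1) and Jensen's inequality, $\|S'\|_{p'}\le\sqrt2\,(2\beta L\sqrt n+2n\delta)$. As $\beta\ge1$, (9) implies (8).

Now let $p=\infty$ and $\Lambda=\Lambda_2$. Mollification preserves the Lipschitz constant of $G$ and changes $G$ uniformly by an arbitrarily small amount. The next estimate uses only this Lipschitz constant and the bound on $R$, so we may assume that $G$ is continuously differentiable. Consider on $[0,1]^n$ the probability density $\chi(\lambda)=\prod_t2\sin^2(\pi\lambda_t)$. It vanishes on the boundary, and

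$$\int\|\nabla\chi\|_2\le\Big(\int\|\nabla\chi\|_2^2/\chi\Big)^{1/2}=2\pi\sqrt n .$$

The averaged Jacobian $A=\int G'(v(\lambda))\chi(\lambda)\,d\lambda$ satisfies $\|A\|_{\infty\to1}\le L$. Integration by parts gives

$$b_t-Au_t=-n\int(\partial_tR)\,\chi=n\int R\,\partial_t\chi .$$

We apply Minkowski's inequality in each coordinate and sum over the coordinates:

$$\Big\|\Big(\sum_t|b_t-Au_t|^2\Big)^{1/2}\Big\|_1\le n\int\|R\|_1\|\nabla\chi\|_2\le2\pi n^{3/2}\delta .$$

Together with (2), this shows $\|S'\|_1\le4L\sqrt n+2\pi n^{3/2}\delta$. Again (9) implies (8).

*Step 3.* We claim that for every $s\in\operatorname{dom}f$

$$\sum_{t=1}^n\big(f(s_t)-f(s)+\langle G(v_t),s_t-s\rangle\big)\le3n^{1/p}\Lambda.\tag{10}$$

Put $a_t=G(v_t)-G(0)$, $\tilde f=f+\langle G(0),\cdot\rangle$ and $S_0=w_0=0$. The optimality condition for $s_{t+1}$ and Young's inequality give

$$\tilde f(s_{t+1})-\tilde f(s)+\langle a_t,s_t-s\rangle\le\tfrac12\|s-s_t\|_{w_t}^2-\tfrac12\|s-s_{t+1}\|_{w_t}^2+\frac12\sum_i\frac{a_{t,i}^2}{w_{t,i}} .$$

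Here $w_{t,i}=0$ implies $a_{t,i}=0$, and such terms are omitted. Since $s_1$ minimizes $\tilde f$, we have $\sum_t\tilde f(s_t)\le\sum_t\tilde f(s_{t+1})$. The left-hand side of (10) is therefore at most

$$\frac12\sum_t\langle w_t-w_{t-1},|s-s_t|^2\rangle+\frac1{2\alpha}\sum_i\sum_t(S_{t,i}^2-S_{t-1,i}^2)\,S_{t,i}^{p'-2}.\tag{11}$$

Define $r\ge1$ by $1/r=1-2/p$, so that $(2-p')r=p'$. As $w_t\ge w_{t-1}$, we have $\sum_t\|w_t-w_{t-1}\|_r^r\le\|w_n\|_r^r$. By Hölder's inequality and (8), the first term in (11) is at most

$$2\sum_t\|w_t-w_{t-1}\|_r\le2n^{2/p}\|w_n\|_r\le2n^{2/p}\alpha\Lambda^{2-p'}=2n^{1/p}\Lambda .$$

By the concavity of $\tau\mapsto\tau^{p'/2}$, the second term is at most $\|S_n\|_{p'}^{p'}/(\alpha p')\le n^{1/p}\Lambda$. This proves (10).

*Step 4.* Let $x^*$ minimize $P$ and put $\bar s=\frac1n\sum_{t\le n}s_t$. We combine (6), taken at $v=v_t$ and $s=x^*$, with (10), (3) and convexity:

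$$\varphi(y+\rho\bar s)+\rho f(\bar s)\le\varphi(y+\rho x^*)+\rho f(x^*)+\rho\varepsilon/2 .$$

Adding $(1-\rho)f(x_j)$ to both sides and using the convexity of $f$ and $\varphi$, we arrive at

$$P(x_{j+1})\le(1-\rho)P(x_j)+\rho P(x^*)+\rho\varepsilon/2.\tag{12}$$

Finally, $\|\nabla_x\Phi(x_0,v)-\nabla_x\Phi(0,0)\|_{p'}\le2L$ for $v\in B_p^k$. Hence

$$\Phi(x_0,v)-\Phi(x^*,v)\le\langle\nabla_x\Phi(0,0),x_0-x^*\rangle+4L\le f(x^*)-f(x_0)+4L .$$

Thus $P(x_0)\le P(x^*)+4L$, and (a) follows from (12).

(b) We use the generalized conditional gradient method (see [1]). Let $\psi=-\Phi(y+\rho s_t,\cdot)$ and $q_0=0$, and for $i\ge0$ set

$$q_i'\in\operatorname{argmin}\{g^*+\langle\nabla\psi(q_i),\cdot\rangle\},\qquad q_{i+1}=(1-\gamma_i)q_i+\gamma_iq_i',\qquad\gamma_i=\tfrac2{i+2}.$$

By convexity and the descent lemma, the errors $E_i=(\psi+g^*)(q_i)-\min(\psi+g^*)$ satisfy $E_1\le2L$ and $E_{i+1}\le(1-\gamma_i)E_i+2L\gamma_i^2$ for $i\ge1$. Induction gives $E_i\le8L/(i+2)$, which proves (b).

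(c) By (a), $\lceil\rho^{-1}\ln\kappa\rceil$ outer iterations suffice. By (b), the total cost is then $\mathcal O(n\rho^{-2}\kappa\ln\kappa)$.

For $p=\infty$ take $n=\lceil(276L/\varepsilon)^2\rceil$, $\rho=n^{-2}$ and $\Lambda=\Lambda_2\le23L\sqrt n$. The hypotheses are fulfilled, and the cost is $\mathcal O(n^5\kappa\ln\kappa)=\mathcal O(\kappa^{11}\ln\kappa)$.

For any $p\in(2,\infty]$ take $n=\lceil(144\beta L/\varepsilon)^{2r}\rceil$, $\rho=\beta^2/n$ and $\Lambda=\Lambda_1\le12\beta L\sqrt n$. The hypotheses are again fulfilled, and the cost is $\mathcal O(n^3\beta^{-4}\kappa\ln\kappa)$. For $p=\infty$ we have $r=1$, and this is $\mathcal O(\beta^2\kappa^7\ln\kappa)$. For $p<\infty$ the exponent of $\kappa$ is $6r+1=7+12/(p-2)$.

(d) Minimizing $-Q$ is an instance of Problem 1, with coupling $(v,x)\mapsto-\Phi(x,v)$ and with $f$ and $g^*$ interchanged. We apply (c) to both problems and use $\min P=\max Q$. ∎

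**Remark 7** The outer loop is a contracting-point iteration in the sense of Doikov and Nesterov [7]. For $p=\infty$ the inner loop is composite diagonal AdaGrad [8], and Step 3 is its usual analysis. The relation of this regret bound to Rademacher averages is discussed in [9]. Averaging derivatives to extract a linear operator from a Lipschitz map goes back to Lindenstrauss [16], with approximate versions in [15]. It is estimate (7) that makes these tools applicable to nonlinear couplings.

**Remark 8** We do not claim that the exponents in (4) are optimal, nor that the scheme is competitive in practice. Whether Problem 1 admits a dimension-free rate $\mathcal O(1/N)$ for nonlinear couplings remains open here.

## 3 A lower bound for cocoercive operators

A *method with $N$ evaluations* for Problem 3 produces points $z_1,\dots,z_{N+1}\in B_p^d$. Each $z_t$ is an arbitrary measurable function of a random seed and of $F(z_1),\dots,F(z_{t-1})$. The output is $z_{N+1}$.

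**Theorem 9** *Let $2\le p\le\infty$, $L>0$, $N\ge2$ and $n=N+1$. Put $M=\lceil4608\,n^{2+2/p}\ln(4n^2)\rceil$ and let $d\ge nM$. For every method with $N$ evaluations there is an operator $F:\mathbb R^d\to\mathbb R^d$, $1/L$-cocoercive in $\ell_p$, such that with probability at least $1/2$*

$$\mathcal G_F(z_{N+1})\ge\frac{L}{36000\,n^{2/p}\ln^3n}.$$

Lower bounds obtained by revealing one coordinate per query go back to [18]. For gradients, the smoothed chain of length $n$ in [11] has a Lipschitz constant of order $n\ln n$ when its gap is of order one. The conditional gradient method shows that the factor $n$ cannot be avoided there. Our task is to construct a cocoercive chain for which the constant is polylogarithmic.

### 3.1 A chain with a polylogarithmic constant

Let $n\ge3$, $J=\lceil\log_2n\rceil$ and $\omega=1/\ln n\in(0,1)$. For $j=1,\dots,J$ set

$$m_j=2^{-j},\qquad c_j=1+\frac jJ,\qquad\theta_j=\frac{m_j}{16J}.$$

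Given probability vectors $\mu_1,\dots,\mu_J$ on $\{1,\dots,n\}$ and $x\in\mathbb R^n$, put $\mu=\sum_jm_j\mu_j$ and

$$W(i)=\sum_{l>i}\mu(l)+\frac{\mu(i)}2-\frac in,\qquad U_j(i)=W(i)-c_jx_i-\theta_j\mu_j(i)^\omega .$$

We call $(\mu_1,\dots,\mu_J)$ an *equilibrium at $x$* if each $\mu_j$ is supported on the set of maximizers of $U_j$. Equivalently, $\langle U_j,\nu-\mu_j\rangle\le0$ for all $j$ and all probability vectors $\nu$. This is a variational inequality with continuous data on a compact convex set, so an equilibrium exists.

One may think of $J$ populations with masses $m_j$ competing for low positions. The terms $\theta_j\mu_j^\omega$ make them respond to $x$ in a Lipschitz continuous way, but also make them spread out. Population $j+1$ is lighter and spreads less, and it acts as a wall for population $j$.

**Lemma 10** *The equilibrium at $x$ is unique. The operator $T(x)=-\sum_jc_jm_j\mu_j$ has these properties:*

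*(a) $T$ is $1/L_n$-cocoercive in $\ell_\infty$, with $L_n=1000\ln^3n$.*

*(b) For each $t\in\{1,\dots,n\}$ there is a map $T_t:\mathbb R^t\to\mathbb R^t$ such that*

$$T(x)=(T_t(x_1,\dots,x_t),0,\dots,0)\quad\text{whenever }|x_i|\le\tfrac1{8n}\text{ for all }i\ge t.$$

*(c) For $x^\circ=(6,\dots,6,3)$ and every $x$ with $x_n\le1$, one has $\langle T(x^\circ),x-x^\circ\rangle\ge1$.*

**Proof.** (a) Let $\nu,\nu'$ be probability vectors, $u=\nu-\nu'$ and $\nu_\tau=\nu'+\tau u$. By concavity, $\sum_i\nu_\tau(i)^{1-\omega}\le n^\omega=e$. The Cauchy–Schwarz inequality then gives

$$\langle\nu^\omega-\nu'^{\,\omega},u\rangle=\omega\int_0^1\sum_{i:\,u(i)\ne0}\nu_\tau(i)^{\omega-1}u(i)^2\,d\tau\ge\frac{\|u\|_1^2}{e\ln n}.\tag{13}$$

Let $(\mu_j)$ and $(\mu_j')$ be equilibria at $x$ and $x'$, with associated functions $W,U_j$ and $W',U_j'$. Adding the variational inequalities yields

$$\sum_jm_j\langle U_j-U_j',\mu_j-\mu_j'\rangle\ge0 .$$

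The contribution of $W-W'$ to this sum is

$$\langle W-W',\mu-\mu'\rangle=\tfrac12\Big(\sum_i\big(\mu(i)-\mu'(i)\big)\Big)^2=0 .$$

By (13) we therefore have

$$-\sum_jc_jm_j\langle\mu_j-\mu_j',x-x'\rangle\ge\frac1{e\ln n}\sum_jm_j\theta_j\|\mu_j-\mu_j'\|_1^2.\tag{14}$$

Taking $x=x'$ proves uniqueness. The left-hand side of (14) is thus $\langle T(x)-T(x'),x-x'\rangle$. On the other hand,

$$\|T(x)-T(x')\|_1^2\le\Big(\sum_j\frac{c_j^2m_j}{\theta_j}\Big)\sum_jm_j\theta_j\|\mu_j-\mu_j'\|_1^2\le64J^2\sum_jm_j\theta_j\|\mu_j-\mu_j'\|_1^2 .$$

Since $64eJ^2\ln n\le1000\ln^3n$ for $n\ge3$, (a) follows.

(b) As $0\le\mu_j^\omega\le1$, the equilibrium condition implies

$$\mu_j(i)>0\quad\Longrightarrow\quad W(l)-W(i)\le c_j(x_l-x_i)+\theta_j\quad\forall l.\tag{15}$$

Let $i$ be the largest point of the support of $\mu$, and choose $j$ with $\mu_j(i)>0$. Suppose that $i>t$.

We first apply (15) with $l=i-1\ge t$. Here $W(i-1)-W(i)\ge\mu(i)/2+1/n$ and $c_j(x_{i-1}-x_i)\le1/(2n)$, so

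$$\frac{\mu(i)}2+\frac1{2n}\le\theta_j .$$

Since $\theta_J\le1/(16n)$, this forces $j<J$. It also gives $\mu(i)<2\theta_j<m_{j+1}$, so $\mu_{j+1}$ is not concentrated at $i$.

Let $l<i$ be the smallest point of the support of $\mu_{j+1}$. All of $\mu_{j+1}$ lies in $\{l,\dots,i\}$, hence

$$\Delta:=W(l)-W(i)\ge\frac12\sum_{s=l}^i\mu(s)\ge\frac{m_{j+1}}2=\frac{m_j}4.\tag{16}$$

Now we apply (15) to population $j$ at $i$ and to population $j+1$ at $l$:

$$\Delta\le c_j(x_l-x_i)+\theta_j,\qquad-\Delta\le-c_{j+1}(x_l-x_i)+\theta_{j+1}.$$

Multiply the first inequality by $c_{j+1}$ and the second by $c_j$, and add. The terms containing $x$ cancel, and we obtain

$$\Delta/J\le c_{j+1}\theta_j+c_j\theta_{j+1}\le3\theta_j .$$

Thus $\Delta\le3m_j/16$, which contradicts (16).

Consequently all $\mu_j$ are supported on $\{1,\dots,t\}$. They form an equilibrium of the problem restricted to these $t$ positions, with unchanged parameters. The restricted problem involves only $x_1,\dots,x_t$, and it has exactly one equilibrium by the argument leading to (14). This defines $T_t$ and proves (b).

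(c) At $x^\circ$, suppose that $\mu_j(i)>0$ for some $j$ and some $i<n$. Then (15) with $l=n$ gives $-2\le W(n)-W(i)\le-3+\theta_j$, which is impossible. So every $\mu_j$ is concentrated at $n$, and

$$\langle T(x^\circ),x-x^\circ\rangle=(3-x_n)\sum_jc_jm_j\ge2\cdot\tfrac12=1 .\qquad∎$$

### 3.2 Hiding the chain

We pass from Lemma 10 to arbitrary randomized methods by a random embedding, as in [3, 6].

**Proof of Theorem 9.** Divide the first $nM$ coordinates of $z\in\mathbb R^d$ into blocks $z^{(1)},\dots,z^{(n)}\in\mathbb R^M$. Let $\sigma^1,\dots,\sigma^n$ be independent and uniformly distributed in $\{\pm1\}^M$. Put $a=6n^{1/p}$ and $\gamma=L/(a^2L_n)$, and define

$$(Hz)_i=aM^{-1/p'}\langle\sigma^i,z^{(i)}\rangle,\qquad F_\sigma(z)=\gamma H^*T(Hz).$$

We have $\|H\|_{p\to\infty}=\|H^*\|_{1\to p'}\le a$. By Lemma 10(a),

$$\langle F_\sigma(z)-F_\sigma(z'),z-z'\rangle\ge\frac\gamma{L_n}\|T(Hz)-T(Hz')\|_1^2\ge\frac1L\|F_\sigma(z)-F_\sigma(z')\|_{p'}^2 .$$

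Let $z^\circ$ have the blocks $a^{-1}M^{-1/p}x_i^\circ\sigma^i$ and zeros elsewhere. Then $z^\circ\in B_p^d$ and $Hz^\circ=x^\circ$. Lemma 10(c) shows that

$$(Hz)_n\le1\quad\Longrightarrow\quad\mathcal G_{F_\sigma}(z)\ge\langle F_\sigma(z^\circ),z-z^\circ\rangle\ge\gamma.\tag{17}$$

For a fixed $z\in B_p^d$ we have $\|z^{(i)}\|_2\le M^{1/2-1/p}$. Hoeffding's inequality and the choice of $M$ give

$$\mathbb P\Big(|(Hz)_i|>\frac1{8n}\Big)\le2\exp\Big(-\frac M{128n^2a^2}\Big)\le\frac1{2n^2}.\tag{18}$$

Fix the seed of the method. Consider an auxiliary run in which the $t$-th query $z_t$ is answered by

$$\gamma H^*\big(T_t((Hz_t)_1,\dots,(Hz_t)_t),0,\dots,0\big).$$

This answer depends only on $z_t$ and $\sigma^1,\dots,\sigma^t$. By induction, $z_t$ is a function of $\sigma^1,\dots,\sigma^{t-1}$, so it is independent of $\sigma^i$ for $i\ge t$. By (18) and a union bound, with probability at least $1/2$ we have

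$$|(Hz_t)_i|\le\frac1{8n}\qquad\text{for all }1\le t\le i\le n.$$

On this event, Lemma 10(b) shows that each auxiliary answer equals $F_\sigma(z_t)$. The auxiliary run then coincides with the true one, and (17) gives $\mathcal G_{F_\sigma}(z_n)\ge\gamma$.

Averaging over the seed, we find a choice of $\sigma$ for which this inequality holds with probability at least $1/2$. Since $\gamma=L/(36000\,n^{2/p}\ln^3n)$, the theorem is proved. ∎

### 3.3 Comparison of the two classes

Let $f$ and $g^*$ in Problem 1 be the indicator functions of the unit balls, and put $F=(\nabla_x\Phi,-\nabla_v\Phi)$. We call such an $F$ a *saddle operator*. It is monotone and $L$-Lipschitz in $\ell_p$. For all $(x,v)$ in the product of the two balls,

$$\langle F(x,v),(\hat x,\hat v)-(x,v)\rangle\le\Phi(\hat x,v)-\Phi(x,\hat v)\le P(\hat x)-Q(\hat v).$$

So Theorem 6(d) controls the gap function of Problem 3 on this product. Theorem 9 carries over to the same product by considering operators of the form $(x,v)\mapsto(F(x),0)$. The two classes can therefore be compared with the same domain, oracle and accuracy measure.

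Let $N_{\rm sad}(\varepsilon)$ be the least number of evaluations in the domain which, in every dimension, guarantees a gap of at most $\varepsilon$ with probability greater than $1/2$ for $L$-Lipschitz saddle operators. Let $N_{\rm coc}(\varepsilon)$ be the corresponding number for $1/L$-cocoercive operators, possibly $+\infty$. Theorems 4, 6 and 9 give the following.

**Corollary 11** *Let $\varepsilon/L$ be sufficiently small.*

*(a) If $p=\infty$, then*

$$N_{\rm sad}(\varepsilon)=\mathcal O\big((L/\varepsilon)^{11}\ln(L/\varepsilon)\big),\qquad N_{\rm coc}(\varepsilon)\ge\exp\big(\tfrac1{34}(L/\varepsilon)^{1/3}\big)-1 .$$

*(b) If $2\le p<\infty$, the dimension-free complexity of Problem 3 is $(L/\varepsilon)^{p/2}$, up to a factor $\mathcal O_p(\ln^{3p/2}(L/\varepsilon))$. The same is true for its subclass of cocoercive operators.*

*(c) If $16\le p<\infty$, then $N_{\rm sad}(\varepsilon)$ is of polynomially smaller order than $N_{\rm coc}(\varepsilon)$, because $7+12/(p-2)<p/2$.*

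**Remark 12** The hard operator has the form treated by Vũ [24]. In the variables $(m_j\mu_j)_j$, the equilibrium condition gives $T=K^*\circ(\partial l+S)^{-1}\circ K$. Here $Kx=(-c_jx)_j$, the function $l$ is strongly convex on a product of simplices, and $S$ is linear and skew. For $S=0$ this would be the gradient of $l^*\circ K$, the type of forward term that occurs in [2], and the conditional gradient method would converge at the rate $\mathcal O(1/N)$. Hence the single skew term inside the inverse accounts for the exponential loss.

**Remark 13** By monotonicity, $\mathcal G_F(z)\le\sup_{z'\in B_p^d}\langle F(z),z-z'\rangle$. Theorem 9 therefore also applies to this stronger measure of accuracy, which is the one used by conditional gradient methods. For $p=\infty$ we do not know whether the exponent $1/3$ is sharp, or whether $N_{\rm coc}(\varepsilon)$ is finite for every $\varepsilon>0$.
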